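# Direct and Converse Superconvergence Theorems for Convex Control Costs in Semilinear Parabolic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which convex control costs give superconvergence when the control is approximated by piecewise constants. We treat semidiscrete, box-constrained semilinear parabolic problems on a convex polygon, assume quadratic growth of the objective with respect to the state, and measure the state and costate errors in $L^2$. The answer depends on the distribution $\mu$ of the marginal cost. Call a solution regular if its switching function is $C^1$ and $\mu$ has a density of bounded variation near the critical values of that function. For Lipschitz convex costs we characterize when the error is $o(h)$, and when it is $O(h^{1+\sigma})$ with $0<\sigma\le1$, for all regular solutions and all quasi-uniform meshes. In particular, order two holds exactly when $\mu$ has a density of bounded variation. Without regularity the exponent $1+\sigma$ becomes $2/(2-\sigma)$, which is sharp for $0<\sigma<1$.

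## 1. Introduction

Piecewise constant controls approximate the optimal control to first order at best, but the computed state is often more accurate. For quadratic costs, Meyer and Rösch [1] proved second order in the elliptic case, and parabolic versions are given in [2, 3]. Smooth convex costs were considered in [4, 5]. In particular, Dai and Chen [5] obtained superconvergence of order $3/2$ for semilinear parabolic equations. These works assume uniform convexity, and they assume that the elements cut by the boundary of the active set have total area $O(h)$. For costs that are affine in the control, error estimates under growth conditions can be found in [6, 7].

We ask how general the convex cost in [5] may be, and how it determines the order. To our knowledge, no necessary and sufficient condition on the cost has been given. The model problem is

$$
\begin{gathered}
\min_{v\in K}\ J(v)=\int_{\Omega_T}\{g(x,t,y)+j(v)-z_0v\}\,dx\,dt,\\
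y_t-\operatorname{div}(A\nabla y)+\phi(y)=f+v\ \text{ in }\Omega_T,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0 .
\end{gathered}\tag{1}
$$

Here $\Omega\subset\mathbb R^2$ is a convex polygon, $\Omega_T=\Omega\times(0,T)$, and $K=\{v\in L^2(\Omega_T):a\le v\le b\}$ with real numbers $a<b$. The cost $j$ is any continuous convex function on $[a,b]$.

Let $\mu$ be the distribution of $j'$, and let $\Pi$ be its distribution function shifted by $a$:

$$
\mu(B)=\operatorname{meas}\{r\in[a,b]:j'(r)\in B\},\qquad \Pi(s)=a+\mu((-\infty,s]).
$$

Thus $\Pi$ is the generalized inverse of $j'$. If $j$ is smooth and $j''>0$, the density of $\mu$ at $j'(r)$ is $1/j''(r)$. With $\|\cdot\|_{\mathcal M}$ the total variation norm, put

$$
\begin{aligned}
\omega_1(\delta)&=\sup_{0<r\le\delta}\|\mu(\cdot+r)-\mu\|_{\mathcal M},\\
\omega_2(\delta)&=\sup_{0<r\le\delta}\int_{\mathbb R}|\Pi(s+r)-2\Pi(s)+\Pi(s-r)|\,ds .
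\end{aligned}
$$

Let $E_h$ be the sum of the $L^2(\Omega_T)$ errors of the state and costate. Under the assumptions of Section 2, which include quadratic growth of $J$ with respect to the state, we prove the following bounds for $E_h$. Regular solutions are defined at the end of that section.

| Condition on the cost | Regular solutions | All solutions |
|---|---|---|
| none | $O(h)$ | $O(h)$ |
| $\omega_2(\delta)=o(\delta)$ | $o(h)$ | $o(h)$ if $\mu$ is absolutely continuous |
| $\omega_1(\delta)=O(\delta^\sigma)$, $0<\sigma<1$ | $O(h^{1+\sigma})$ | $O(h^{2/(2-\sigma)})$ |
| $\mu$ has a density in $BV(\mathbb R)$ | $O(h^2)$ | $O(h^2)$ |

For Lipschitz $j$, each of the last three conditions is also **necessary** for the middle column to hold for all data and all quasi-uniform meshes (Theorem 9). The exponent $2/(2-\sigma)$ cannot be raised, even for uniformly convex costs and uniform meshes (Theorem 10). Hence a hypothesis on the level sets is superfluous for the orders one and two, but it is needed for every order in between.

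Several tools come from elsewhere. Convex duality and Jensen's inequality for element means are used in the error analysis of nonconforming methods by Bartels [8]. The integration by parts in Lemma 3 is the idea behind Kato's inequality and behind the bounded Hessian of the positive part [9]. We also use the proximal gradient inequality [10] and the dyadic argument for inverse theorems of approximation theory [11].

Throughout, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega_T)$. The mesh size $h$ is sufficiently small, and the constants $c,C>0$ depend on the mesh only through its quasi-uniformity.

Section 2 describes the scheme. Section 3 reduces the error to the variation of a Jensen gap and estimates that gap. Section 4 contains the direct and converse theorems, Section 5 gives examples, and Section 6 concludes.

## 2. Approximation for the Optimal Control Problem

We assume the following about the data.

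**(A1)** The matrix $A(x)$ is symmetric, Lipschitz and uniformly positive definite. Further, $\phi\in C^2(\mathbb R)$, $\phi'\ge0$, $f\in L^\infty(\Omega_T)$, $y_0\in H^2\cap H_0^1$ and $z_0\in L^2(0,T;H^2)$.

**(A2)** The function $g$ is measurable in $(x,t)$ and $C^2$ in $y$, and $g,g_y,g_{yy}$ are bounded for bounded $y$.

Write $\mathcal A=-\operatorname{div}(A\nabla\cdot)$. For $v\in K$ let $y(v)$ be the state. The costate $p(v)$ solves

$$
-p_t+\mathcal Ap+\phi'(y(v))p=g_y(x,t,y(v)),\qquad p|_{\partial\Omega}=0,\qquad p(T)=0,
$$

and $z(v)=z_0-p(v)$ is the *switching function*. Introduce the Hilbert space

$$
X=\{w\in H^1(0,T;L^2)\cap L^2(0,T;H^2\cap H_0^1):w(T)=0\}
$$

and the dual norm $\|v\|_*=\sup_{w\in X}(v,w)/\|w\|_X$. By Lemma 1 below, $\|v-v'\|_*$ is equivalent to $\|y(v)-y(v')\|$ on $K$. By a *solution* we always mean a control $u\in K$ with the following property.

**(A3)** There are $\kappa>0$ and $\rho\in(0,\infty]$ such that

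$$
J(v)\ge J(u)+\kappa\|v-u\|_*^2\qquad\text{for all }v\in K\text{ with }\|v-u\|_*\le2\rho .
$$

Growth conditions of this type are used in [6, 7]. Assumption (A3) holds at the minimizer if $J$ is uniformly convex on $K$. It also holds, for every $j$, if $\phi$ is affine and $g_{yy}\ge c>0$.

We write $y,p,z$ for $y(u),p(u),z(u)$. The conjugate $j^*(s)=\max_{a\le r\le b}\{sr-j(r)\}$ satisfies $\partial j^*(s)=[\Pi(s-),\Pi(s)]$, and the optimality condition is $u\in\partial j^*(z)$ almost everywhere.

Let $\mathcal T_h$ be quasi-uniform triangulations of $\Omega$. Let $V_h\subset H_0^1$ be the continuous piecewise linear functions, with $L^2$ projection $P_h$, elliptic projection $R_h$ and Galerkin operator $\mathcal A_h$. Let $Q_h$ be the $L^2$ projection onto piecewise constants, and put $K_h=\{v\in K:Q_hv=v\}$. For $v\in K$ define the $V_h$-valued functions $y_h(v)$ and $p_h(v)$ by

$$
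\begin{aligned}
\partial_ty_h+\mathcal A_hy_h+P_h\phi(y_h)&=P_h(f+v),&y_h(0)&=R_hy_0,\\
-\partial_tp_h+\mathcal A_hp_h+P_h(\phi'(y_h)p_h)&=P_hg_y(x,t,y_h),&p_h(T)&=0 .
\end{aligned}
$$

Let $J_h$ be $J$ with $y_h(v)$ in place of $y(v)$, and let $u_h$ be any minimizer of $J_h$ on $\{v\in K_h:\|v-u\|_*\le\rho\}$. This set is weakly compact and contains $Q_hu$ for small $h$, so $u_h$ exists. Put

$$
y_h=y_h(u_h),\qquad p_h=p_h(u_h),\qquad E_h=\|y-y_h\|+\|p-p_h\| .
$$

Lemma 1 and Theorem 6 will show that $\|u_h-u\|_*\to0$. Hence $u_h$ is eventually a local minimizer on $K_h$, and

$$
u_h\in\partial j^*(Q_h(z_0-p_h)).\tag{2}
$$

For $z\in C^1(\overline{\Omega_T})$, let $\mathcal C$ be the compact set of values taken by $z$ at the points of $\overline{\Omega_T}$ where $\nabla z=0$ and $z_t=0$. We call $u$ **regular** if $z\in C^1(\overline{\Omega_T})$ and $\mu$ has a density of bounded variation in a neighborhood of $\mathcal C$. Regularity is assumed only where stated.

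## 3. Some Preliminaries

We begin with standard estimates for a fixed control.

**Lemma 1.** *For $v,v'\in K$,*

$$
c\|v-v'\|_*\le\|y(v)-y(v')\|\le C\|v-v'\|_*,\qquad \|z(v)-z(v')\|_X\le\Lambda\|v-v'\|_*,\tag{3}
$$

$$
\|y(v)-y_h(v)\|+\|p(v)-p_h(v)\|\le Ch^2,\tag{4}
$$

*where $\Lambda>0$ is a constant.*

*Proof.* By the maximum principle, $y(v)$ and $p(v)$ are uniformly bounded. The difference $\xi=y(v)-y(v')$ solves $\xi_t+\mathcal A\xi+q\xi=v-v'$, $\xi(0)=0$, with $0\le q\le C$. Hence $(v-v',w)=(\xi,-w_t+\mathcal Aw+qw)$ for $w\in X$. The operator on the right is an isomorphism $X\to L^2(\Omega_T)$, uniformly in $q$. This gives the first part of (3). The second part follows by subtracting the costate equations.

Next let $\xi_t+\mathcal A\xi=\varphi$, $\xi(0)=\xi_0\in H^2\cap H_0^1$, and let $\xi_h$ be the Galerkin solution with $\xi_h(0)=R_h\xi_0$. The error $e=\xi_h-\xi$ satisfies $\mathcal A_h^{-1}P_he_t+e=R_h\xi-\xi$; see [12]. Testing with $e$ gives

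$$
\|e\|\le Ch^2(\|\varphi\|+\|\xi_0\|_{H^2}).
$$

For $w_h\in V_h$, the function $\mathcal A^{-1}\mathcal A_hw_h$ has elliptic projection $w_h$. Agmon's inequality for this function and inverse estimates give $\|w_h\|_{L^\infty}^2\le C\|w_h\|_{L^2}\|\mathcal A_hw_h\|_{L^2}$. Duhamel's formula then yields

$$
\|\xi_h(t)\|_{L^\infty}\le C\|\xi_0\|_{H^2}+C\int_0^t(t-s)^{-1/2}\|\varphi(s)\|_{L^2}\,ds .\tag{5}
$$

Take $\xi=y(v)$, so that $\xi_h$ is uniformly bounded. Truncate $\phi$ outside an interval that contains the ranges of $\xi$ and $\xi_h$ with margin one. For the truncated problem, the energy estimate bounds $y_h(v)-\xi_h$ by $Ch^2$ in $L^\infty(0,T;L^2)$, and hence by $Ch$ in $L^\infty(\Omega_T)$. The truncation is therefore inactive, and (4) holds for the state.

For the costate, take $\xi=p(v)$ with time reversed. Again $\xi_h$ is bounded, and $p_h(v)-\xi_h$ solves a linear discrete equation whose source is $O(h^2)$ in $L^2(\Omega_T)$. $\square$

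Write $J=F+H$ and $J_h=F_h+H$, where $H(v)=\int_{\Omega_T}j(v)$. The gradients of $F$ and $F_h$ are $p(v)-z_0$ and $p_h(v)-z_0$. By (3),

$$
|F(v')-F(v)+(z(v),v'-v)|\le\tfrac\Lambda2\|v'-v\|_*^2 .\tag{6}
$$

For $\zeta\in L^2(\Omega_T)$ put

$$
\begin{aligned}
\Phi(\zeta)&=\int_{\Omega_T}j^*(\zeta)=\max_{v\in K}\{(\zeta,v)-H(v)\},\\
\Phi_h(\zeta)&=\int_{\Omega_T}j^*(Q_h\zeta)=\max_{v\in K_h}\{(\zeta,v)-H(v)\}.
\end{aligned}\tag{7}
$$

We call $G_h=\Phi-\Phi_h\ge0$ the *Jensen gap*. Also put $\omega_0(\delta)=\sup_s\mu((s,s+\delta])$. Evaluating $\mu(\cdot+r)-\mu$ on half-lines and on intervals of length $r$ gives

$$
\omega_0(\delta)\le\omega_1(\delta),\qquad\omega_2(\delta)\le\delta\,\omega_1(\delta).\tag{8}
$$

The next lemma shows that the error is controlled by the variation of $G_h$ near $z$. Fix $M=4\Lambda\sup_{v\in K}\|v-u\|_*$.

**Lemma 2.** *There is $c_0>0$ with the following property. If $\epsilon>0$ and*

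$$
|G_h(z+w)-G_h(z)|\le\epsilon^2+\epsilon\|w\|_X+c_0\|w\|_X^2\quad\text{whenever }\|w\|_X\le M,\tag{9}
$$

*then $E_h\le C\{\epsilon+h^2+h\,\omega_0(h^2)^{1/2}\}$.*

*Proof.* Put $c_1=\frac12\min\{\kappa,\Lambda/2\}$ and $c_0=\min\{1/(2\Lambda),\,c_1/(64\Lambda^2)\}$. Since $E_h$ is bounded, we may assume that $\epsilon$ is small.

*Step 1: a comparison control.* Let $\mathcal R:L^2(\Omega_T)\to X$ be the Riesz map, so that $\|\mathcal Rv\|_X^2=(\mathcal Rv,v)=\|v\|_*^2$. Let $v_h$ minimize $H(v)-(z,v)+\frac\Lambda2\|v-u\|_*^2$ over $K_h$. Put $d=\|v_h-u\|_*$ and $z_1=z-\Lambda\mathcal R(v_h-u)$. Optimality gives $H(v_h)+\Phi_h(z_1)=(z_1,v_h)$, and we also have $H(u)+\Phi(z)=(z,u)$. Combining these identities with (7), we find

$$
G_h(z)\le H(v_h)-H(u)-(z,v_h-u)\le G_h(z_1)-\Lambda d^2 .
$$

Since $\|z_1-z\|_X=\Lambda d$, condition (9) implies $d\le C\epsilon$. Using (6) and (9) once more,

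$$
J(v_h)\le J(u)+G_h(z)+C\epsilon^2 .\tag{10}
$$

*Step 2: a matching lower bound.* Put $n=\|u_h-u\|_*$. Let $\hat v$ minimize $H(v)-(z(u_h),v)+\frac\Lambda2\|v-u_h\|_*^2$ over $K$, and put $\hat z=z(u_h)-\Lambda\mathcal R(\hat v-u_h)$. Then $\hat v\in\partial j^*(\hat z)$. Monotonicity of $\partial j^*$ and (3) give

$$
0\le(\hat z-z,\hat v-u)\le\Lambda\|\hat v-u\|_*\,(2n-\|\hat v-u\|_*).
$$

Thus $\|\hat v-u\|_*\le2n\le2\rho$ and $\|\hat z-z\|_X\le4\Lambda n$. By (7),

$$
\begin{aligned}
H(u_h)&\ge(\hat z,u_h)-\Phi_h(\hat z)\\
&=H(\hat v)+(z(u_h),u_h-\hat v)+\Lambda\|\hat v-u_h\|_*^2+G_h(\hat z).
\end{aligned}
$$

Together with (6) and (A3), this gives

$$
J(u_h)\ge J(\hat v)+\tfrac\Lambda2\|\hat v-u_h\|_*^2+G_h(\hat z)\ge J(u)+c_1n^2+G_h(\hat z).
$$

Subtracting (10) and using (9), we obtain

$$
J(u_h)-J(v_h)\ge\tfrac12c_1n^2-C\epsilon^2 .\tag{11}
$$

*Step 3: recovering the Fenchel gap.* Put

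$$
D=H(u_h)-H(v_h)-(z_1,u_h-v_h)=H(u_h)+\Phi_h(z_1)-(z_1,u_h)\ge0 .
$$

Since $\|z_1-z(v_h)\|_X\le2\Lambda d$, inequality (6) gives $J(u_h)-J(v_h)\ge D-C(n^2+\epsilon^2)$. A suitable convex combination with (11) yields, for some $c_2>0$,

$$
J(u_h)-J(v_h)\ge c_2(n^2+D)-C\epsilon^2 .\tag{12}
$$

*Step 4: the error of the state equation.* As $d\le C\epsilon\le\rho$, we have $J_h(u_h)\le J_h(v_h)$. Hence $J(u_h)-J(v_h)\le c_2(e,u_h-v_h)$, where

$$
e=c_2^{-1}Q_h\int_0^1\{p(v_\theta)-p_h(v_\theta)\}\,d\theta,\qquad v_\theta=v_h+\theta(u_h-v_h).
$$

By (4), $\|e\|\le Ch^2$. By (7),

$$
(e,u_h-v_h)\le D+\Phi_h(z_1+e)-\Phi_h(z_1)-(e,v_h).
$$

With $s=Q_hz_1$ we have $v_h\in\partial j^*(s)$. Therefore, pointwise,

$$
j^*(s+e)-j^*(s)-ev_h\le|e|\,\mu([s-|e|,s+|e|])\le|e|\,(1+2h^{-2}|e|)\,\omega_0(h^2).
$$

It follows that $(e,u_h-v_h)\le D+Ch^2\omega_0(h^2)$. Inserting this in (12), the terms with $D$ cancel and $n^2\le C\epsilon^2+Ch^2\omega_0(h^2)$. Lemma 1 completes the proof. $\square$

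To verify (9) we decompose the gap by levels. For a finite signed measure $\nu$ on $\mathbb R$ put

$$
\gamma_h(\zeta)=\int_{\Omega_T}\{\zeta^+-(Q_h\zeta)^+\},\qquad G_h^\nu(\zeta)=\int_{\mathbb R}\gamma_h(\zeta-s)\,d\nu(s).
$$

Since $j^*(r)=j^*(0)+ar+\int\{(r-s)^+-(-s)^+\}\,d\mu(s)$, we have $G_h=G_h^\mu$. With $\zeta_\theta=z+\theta w$, the self-adjointness of $Q_h$ gives

$$
\gamma_h(z+w-s)-\gamma_h(z-s)=\int_0^1\big(\mathbf 1_{\{\zeta_\theta>s\}}-\mathbf 1_{\{Q_h\zeta_\theta>s\}},\,w\big)\,d\theta .\tag{13}
$$

**Lemma 3.** *For $\zeta\in H^2(\Omega)$, uniformly in $s\in\mathbb R$,*

$$
0\le\int_\Omega\{(\zeta-s)^+-(Q_h\zeta-s)^+\}\,dx\le Ch^2\|\zeta\|_{H^2}.
$$

*Consequently $|G_h^\nu(z+w)|\le Ch^2\|\nu\|_{\mathcal M}$ for $\|w\|_X\le M$.*

*Proof.* The lower bound is Jensen's inequality. In two dimensions $W^{2,1}$ embeds in the continuous functions. The Bramble–Hilbert lemma therefore gives, on a triangle $\tau$ with centroid $x_\tau$,

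$$
\Big|\int_\tau\psi-|\tau|\psi(x_\tau)\Big|\le Ch^2|\psi|_{W^{2,1}(\tau)} .
$$

Let $\beta$ be smooth and convex with $0\le\beta'\le1$. Apply this estimate to $\psi=\beta(\zeta)$ and to $\psi=\zeta$. Then

$$
\int_\Omega\{\beta(\zeta)-\beta(Q_h\zeta)\}\le Ch^2\int_\Omega\{\beta''(\zeta)|\nabla\zeta|^2+|D^2\zeta|\}.
$$

By Green's formula,

$$
\int_\Omega\beta''(\zeta)|\nabla\zeta|^2=\int_{\partial\Omega}\beta'(\zeta)\,\partial_n\zeta-\int_\Omega\beta'(\zeta)\Delta\zeta\le C\|\zeta\|_{H^2}.
$$

Now let $\beta$ tend uniformly to $(\cdot-s)^+$. $\square$

**Lemma 4.** *If $\nu$ has a density $m\in BV(\mathbb R)$ and $\|w\|_X\le M$, then*

$$
|G_h^\nu(z+w)-G_h^\nu(z)|\le Ch^2\operatorname{Var}(m)\,\|w\|_X .
$$

*Proof.* Integrate (13) against $m(s)\,ds$ and use Fubini's theorem. The difference on the left becomes

$$
\int_0^1\!\!\int_{\mathbb R}\big((\zeta_\theta-s)^+-(Q_h\zeta_\theta-s)^+,\,w\big)\,dm(s)\,d\theta .
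$$

Put $\psi=(\zeta_\theta-s)^+$. First,

$$
|(\psi-Q_h\psi,w)|=|(\psi-Q_h\psi,w-Q_hw)|\le Ch^2\|\nabla\zeta_\theta\|\,\|\nabla w\| .
$$

Second, $Q_h\psi-(Q_h\zeta_\theta-s)^+$ is nonnegative. By Lemma 3, its inner product with $w$ is bounded in absolute value by

$$
Ch^2\int_0^T\|\zeta_\theta\|_{H^2}\|w\|_{L^\infty}\,dt\le Ch^2\|w\|_X .\qquad\square
$$

**Lemma 5.** *Let $z\in C^1(\overline{\Omega_T})$, and let $S\subset\mathbb R$ be closed and disjoint from $\mathcal C$. For $w\in X$ and $s\in S$,*

$$
|\gamma_h(z+w-s)-\gamma_h(z-s)|\le C(h+\|w\|_X)\|w\|_X .\tag{14}
$$

*Moreover, for almost every $s\in S$,*

$$
|\partial_s\gamma_h(z+w-s)|\le C(h+\|w\|_X).\tag{15}
$$

*Proof.* Let $L=1+\|\nabla z\|_{L^\infty}$. If the two indicators in (13) differ at a point, then $|\zeta_\theta-s|\le|\zeta_\theta-Q_h\zeta_\theta|$ there. Such a point lies in $N=N_1\cup N_2$, where

$$
N_1=\{|w-Q_hw|>h\},\qquad N_2=\{|z-s|\le Lh+|w|\}.
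$$

The derivative in (15) is minus the integral of the same difference of indicators at $\theta=1$. It therefore suffices to prove

$$
|N|\le C(h+\|w\|_X),\qquad\int_N|w|\le C(h+\|w\|_X)\|w\|_X .
$$

For $N_1$, both bounds follow from $\mathbf 1_{N_1}\le h^{-1}|w-Q_hw|$.

For $N_2$, extend $z$ to $C^1(\mathbb R^3)$ and $w$ boundedly to $H^1(\mathbb R^3)$. Cover the compact set $z^{-1}(S)\cap\overline{\Omega_T}$ by finitely many open cubes, on each of which one partial derivative of $z$ is bounded away from zero. In the rest of $\Omega_T$ we have $|z-s|\ge c$ uniformly for $s\in S$. There $|w|\ge c/2$ on $N_2$, and both bounds follow.

In a cube, consider the segments in the distinguished direction, indexed by the other two coordinates $\xi$. Let $W(\xi)$ be the supremum of $|w|$ on the segment. The one-dimensional Sobolev inequality gives $\|W\|_{L^2}\le C\|w\|_X$. The segment meets $N_2$ in a set of length at most $C(h+W(\xi))$. Integration in $\xi$ gives both bounds. $\square$

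## 4. Superconvergence Properties

Assumptions (A1)–(A3) are in force. We smooth measures with the kernel $k_\delta(s)=\delta^{-1}(1-|s|/\delta)^+$. It is an even probability density, and convolution with $k_\delta''$ is the second difference quotient. Hence

$$
\operatorname{Var}(\mu*k_\delta)\le\frac{\omega_2(\delta)}{\delta^2},\quad
\|\mu-\mu*k_\delta\|_{\mathcal M}\le\omega_1(\delta),\quad
\|\Pi-\Pi*k_\delta\|_{L^1}\le\omega_2(\delta).\tag{16}
$$

The first theorem makes no assumption on the level sets of $z$.

**Theorem 6.** *For every solution and every $\delta\ge h^2$,*

$$
E_h\le C\{h^2+h\,\omega_1(\delta)^{1/2}+h^2\omega_1(\delta)/\delta\}.\tag{17}
$$

*In particular, $E_h=O(h)$ for every cost, and $E_h=o(h)$ if $\mu$ is absolutely continuous. If $\omega_1(\delta)=O(\delta^\sigma)$ with $0<\sigma\le1$, then*

$$
E_h\le Ch^{2/(2-\sigma)} .
$$

*Proof.* Apply Lemma 4 to $\mu*k_\delta$ and Lemma 3 to $\mu-\mu*k_\delta$. By (8) and (16),

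$$
|G_h(z+w)-G_h(z)|\le Ch^2\omega_1(\delta)(1+\|w\|_X/\delta)\qquad\text{for }\|w\|_X\le M .
$$

Since $\omega_0(h^2)\le\omega_1(\delta)$, Lemma 2 gives (17). The modulus $\omega_1$ is bounded, and it tends to zero with $\delta$ if $\mu$ has a density. So the choice $\delta=h$ gives the first two consequences. For the last one take $\delta=h^{2/(2-\sigma)}$. $\square$

Recall that $\omega_1(\delta)=O(\delta)$ if and only if $\mu$ has a density in $BV(\mathbb R)$. In that case Theorem 6 already gives order two. For rougher costs, regular solutions do better.

**Theorem 7.** *Let $u$ be regular.*

(i) *If $\omega_1(\delta)=O(\delta^\sigma)$ with $0<\sigma\le1$, then $E_h\le Ch^{1+\sigma}$.*

(ii) *If $\omega_2(\delta)=o(\delta)$, then $E_h=o(h)$.*

*Proof.* Choose a smooth cutoff $\chi$, equal to one near $\mathcal C$, such that $\chi\mu$ has a density in $BV(\mathbb R)$. Put $\nu=(1-\chi)\mu$. The moduli of $\nu$ are at most $\omega_1(\delta)+C\delta$ and $\omega_2(\delta)+C\delta^2$. Split

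$$
\mu=(\chi\mu+\nu*k_h)+\nu_h,\qquad\nu_h=\nu-\nu*k_h .
$$

By Lemma 4 and (16), applied to $\nu$, the first part contributes at most $C(h^2+\omega_2(h))\|w\|_X$ to $|G_h(z+w)-G_h(z)|$. For small $h$, the measure $\nu_h$ and its distribution function $\Pi_h(s)=\nu_h((-\infty,s])$ are supported in a fixed closed set $S$ disjoint from $\mathcal C$.

(i) We have $\omega_2(h)\le Ch^{1+\sigma}$ and $\|\nu_h\|_{\mathcal M}\le Ch^\sigma$. Hence (14) gives

$$
|G_h(z+w)-G_h(z)|\le Ch^{1+\sigma}\|w\|_X+Ch^\sigma\|w\|_X^2 .
$$

For small $h$ this is (9) with $\epsilon=Ch^{1+\sigma}$. Also $h\,\omega_0(h^2)^{1/2}\le Ch^{1+\sigma}$ by (8), so Lemma 2 applies.

(ii) The function $s\mapsto\gamma_h(\zeta-s)$ is bounded and Lipschitz, and $\Pi_h$ vanishes at infinity. Integration by parts gives

$$
G_h^{\nu_h}(\zeta)=-\int_S\Pi_h(s)\,\partial_s\gamma_h(\zeta-s)\,ds .
$$

By (16), $\|\Pi_h\|_{L^1}\le\omega_2(h)+Ch^2$. Using (15) for $\zeta=z+w$ and $\zeta=z$, we obtain

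$$
|G_h(z+w)-G_h(z)|\le C(\omega_2(h)+h^2)(h+\|w\|_X).
$$

Thus (9) holds with $\epsilon=o(h)$. An atom of $\mu$ of mass $m$ would force $\omega_2(\delta)\ge m\delta/2$ for small $\delta$. So $\mu$ has no atoms, $\omega_0(h^2)\to0$, and Lemma 2 gives the claim. $\square$

For uniformly convex costs the estimates pass to the control. The second part of the next corollary is the control estimate of [5], without a hypothesis on the active set.

**Corollary 8.** *If $\mu$ has a bounded density, then*

$$
\|u-\Pi(z_0-p_h)\|+\|u_h-\Pi(Q_hz)\|\le CE_h .
$$

*If the density is in $BV(\mathbb R)$ and $z\in L^2(0,T;W^{1,\infty})$, then $\|Q_hu-u_h\|\le Ch^{3/2}$.*

*Proof.* The first claim follows from (2), since $\Pi$ is Lipschitz. For the second, let $m$ be the density and put

$$
e=Q_h\Pi(z)-\Pi(Q_hz)=\int\{Q_h(z-s)^+-(Q_hz-s)^+\}\,dm(s).
$$

Lemma 3 gives $\|e(t)\|_{L^1}\le Ch^2\|z(t)\|_{H^2}$, while $\|e(t)\|_{L^\infty}\le Ch\|\nabla z(t)\|_{L^\infty}$. Hence $\|e\|^2\le Ch^3$. Since $E_h\le Ch^2$, the claim follows. $\square$

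We turn to the converse. Given $j$ and $z_0$, consider the *test problem*

$$
\Omega=(0,1)^2,\quad T=1,\quad A=I,\quad\phi=0,\quad g=\tfrac12y^2,\quad y_0=0,\quad f=-\Pi(z_0).\tag{18}
$$

Its solution is $u=\Pi(z_0)$, with $y=p=0$ and $z=z_0$. Since $J(v)-J(u)\ge\frac12\|y(v)\|^2$, assumption (A3) holds with $\rho=\infty$. The discrete state $y_h$ is unique by convexity. Lemma 1 and (5) give

$$
\|u_h-u\|_*\le C(\|y_h\|+h^2),\qquad\|p_h\|_{L^2(0,1;L^\infty)}\le C\|y_h\| .\tag{19}
$$

**Theorem 9.** *Let $j$ be Lipschitz on $[a,b]$, and choose $L>0$ with $|j'|\le L/4$. For $0<\sigma\le1$ the following are equivalent.*

(a) *$\omega_1(\delta)=O(\delta^\sigma)$.*

(b) *$E_h=O(h^{1+\sigma})$ for every regular solution of every problem (1) with cost $j$, on every quasi-uniform family of meshes.*

(c) *$\|y-y_h\|=O(h^{1+\sigma})$ for the single test problem with $z_0=L(x_1-\frac12)$, on every quasi-uniform family of meshes.*

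*The equivalence also holds with $\omega_2(\delta)=o(\delta)$ in* (a) *and $o(h)$ in* (b) *and* (c).

*Proof.* Theorem 7 shows that (a) implies (b). The function $z_0$ in (c) has no critical points, so (b) implies (c). It remains to derive (a) from (c).

Put $\pi(r)=\Pi(L(r-\frac12))$. The measure $\nu=\pi'$ is supported in $[\frac14,\frac34]$. Consider the meshes obtained from rectangular grids with side lengths in $[3\delta,12\delta]$ by cutting each rectangle along a diagonal. Let $\mathcal E(\delta)$ be $\delta^2$ plus the supremum of $\|y_h\|$ over these meshes. Any sequence of such meshes is quasi-uniform. So (c) implies $\mathcal E(\delta)=O(\delta^{1+\sigma})$, or $\mathcal E(\delta)=o(\delta)$ in the second version.

*Step 1: two competing meshes.* For $\theta\in[0,6\delta)$, take as vertical grid lines those $x_1=\alpha_k=\theta+6k\delta$ that lie in $[3\delta,1-3\delta]$. Fix any admissible horizontal lines. We shall bisect some of the columns $[\alpha_k,\alpha_{k+1}]$.

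In a column $[\alpha,\alpha+\ell]$ the centroids have abscissae $\alpha+\ell/3$ and $\alpha+2\ell/3$. Accordingly, associate with a mesh the quadrature sum

$$
q=\sum_{\text{columns}}\frac\ell2\{\pi(\alpha+\ell/3)+\pi(\alpha+2\ell/3)\}.
$$

Bisecting $[\alpha_k,\alpha_{k+1}]$ changes $q$ by $\frac32\delta d_k$, where

$$
d_k=\pi(\alpha_k+\delta)-\pi(\alpha_k+2\delta)-\pi(\alpha_k+4\delta)+\pi(\alpha_k+5\delta)=\Delta_\delta\Delta_{3\delta}\pi(\alpha_k+\delta)
$$

and $\Delta_r$ is the forward difference. Form one mesh by bisecting the columns with $d_k>0$, and another by bisecting those with $d_k<0$. Their sums differ by $\frac32\delta\sum_k|d_k|$.

*Step 2: the state error bounds the quadrature error.* Take either mesh and put $\bar u=\Pi(Q_hz_0)$. Let $\psi=2(1-t)\psi_1(x_1)\psi_2(x_2)$, where $\psi_i\in C_c^\infty(0,1)$, $\psi_1=1$ on $[\frac18,\frac78]$ and $\int\psi_2=1$.

The function $\bar u-u$ is supported where $\psi_1=1$. Its $L^1$ norm is $O(\delta)$ because $\pi$ is monotone. Replacing $\psi_2$ by its mean on each row, we obtain

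$$
(\bar u-u,\psi)=q-\int_0^1\pi+O(\delta^2).
$$

Also $|(u_h-u,\psi)|\le C\mathcal E(\delta)$ by (19).

To compare $u_h$ with $\bar u$, put $\eta(t)=\|p_h(t)\|_{L^\infty}/L$. By (2), on a triangle whose centroid has abscissa $r$ we have $|u_h-\bar u|\le\nu([r-\eta,r+\eta])$. On the support of $\psi$ these abscissae lie in $\theta+\delta\mathbb Z$. Hence

$$
|(u_h-\bar u,\psi)|\le C\int_0^1N_\theta(\eta(t))\,dt,\qquad N_\theta(\eta)=\delta\sum_{r\in\theta+\delta\mathbb Z}\nu([r-\eta,r+\eta]).
$$

By (19), the set of times with $\eta(t)>2^m\mathcal E(\delta)$ has measure at most $C4^{-m}$. Since $N_\theta$ is nondecreasing, comparison of the two meshes gives

$$
\tfrac32\delta\sum_k|d_k|\le C\mathcal E(\delta)+C\sum_{m\ge0}4^{-m}N_\theta(2^m\mathcal E(\delta)).
$$

Now average over $\theta$. The mean of $N_\theta(\eta)$ is $2\eta(b-a)$, and the mean of the left side is $\frac14\|\Delta_\delta\Delta_{3\delta}\pi\|_{L^1}$. Therefore

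$$
\|\Delta_\delta\Delta_{3\delta}\pi\|_{L^1(\mathbb R)}\le C\mathcal E(\delta).\tag{20}
$$

*Step 3: dyadic summation.* Let $B_\delta$ be the convolution of the centered uniform probability densities of widths $\delta$ and $3\delta$. Then (20) says that

$$
\|\pi''*B_\delta\|_{L^1}\le C\delta^{-2}\mathcal E(\delta).
$$

The function $B_{\delta/2}-B_\delta$ is even and has mean zero. It is thus the second derivative of a compactly supported function $W_\delta$, with $\|W_\delta\|_{L^1}+\delta\|W_\delta'\|_{L^1}\le C\delta^2$.

For $\pi_\delta=\pi*B_\delta*B_\delta$ we have $\pi_{\delta/2}-\pi_\delta=W_\delta*\pi''*(B_{\delta/2}+B_\delta)$. Consequently

$$
\|\pi_{\delta/2}-\pi_\delta\|_{L^1}+\delta\|\pi_{\delta/2}'-\pi_\delta'\|_{L^1}+\delta^2\|\pi_\delta''\|_{L^1}\le C\{\mathcal E(\delta)+\mathcal E(\delta/2)\}.
$$

Summing over the scales $\delta_n=2^{-n}\delta$, we get

$$
\begin{aligned}
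L^{-1}\omega_2(L\delta)&\le4\|\pi-\pi_\delta\|_{L^1}+\delta^2\|\pi_\delta''\|_{L^1}\le C\sum_{n\ge0}\mathcal E(\delta_n),\\
\omega_1(L\delta)&\le2\|\pi'-\pi_\delta'\|_{\mathcal M}+\delta\|\pi_\delta''\|_{L^1}\le C\sum_{n\ge0}\mathcal E(\delta_n)/\delta_n .
\end{aligned}
$$

These two inequalities give the two versions of (a). $\square$

## 5. Examples

We first show that the loss in Theorem 6, compared with Theorem 7, does occur.

**Theorem 10.** *Let $0<\sigma<1$. There are a cost $j\in C^{1,1}[-1,1]$ with $\frac23\le j''\le2$ and $\omega_1(\delta)=O(\delta^\sigma)$, and a function $z_0\in W^{2,\infty}((0,1)^2)$, such that the test problem (18) satisfies*

$$
\|y-y_h\|\ge c\,h^{2/(2-\sigma)}|\log h|^{-3}
$$

*along a sequence of uniform meshes with $h\to0$.*

*Proof.* For $n\ge1$ put $\lambda_n=2^{-2^{n+2}}$. Let $\ell_n$ be the largest power of two not exceeding $\lambda_n^{(2-\sigma)/\sigma}$, and put $\varepsilon_n=\lambda_n\ell_n$. Then $\lambda_n/\ell_n$ is an integer, and

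$$
\lambda_n^2\asymp\varepsilon_n^\sigma,\qquad\varepsilon_n\asymp\ell_n^{2/(2-\sigma)},\qquad\varepsilon_{n+1}\le C\varepsilon_n^2,\qquad8^n\ell_n/\lambda_n\to0 .\tag{21}
$$

*The cost.* Take a nonzero function $0\le\chi\in C_c^\infty(1,2)$ and define

$$
\Pi(s)=\max\{-1,\min\{s,1\}\}+\sum_{n\ge1}\Pi_n(s),\qquad\Pi_n(s)=\varepsilon_n\,\chi(s/\lambda_n^2)\cos(2\pi s/\varepsilon_n).
$$

The $\Pi_n$ have disjoint supports of length at most $\lambda_n^2$. Since $\varepsilon_n\le\lambda_n^2$, we can choose $\chi$ so small that $|\Pi_n'|\le\frac12$, and we have $|\Pi_n''|\le C/\varepsilon_n$. Let $j'$ be the inverse of $\Pi$ on $[-1,1]$. Then $\frac23\le j''\le2$, and

$$
\omega_1(\delta)\le C\delta+C\sum_n\varepsilon_n^\sigma\min\{1,\delta/\varepsilon_n\}\le C\delta^\sigma .
$$

*The switching function.* Let $\beta$ be smooth and $8$-periodic, with values in $[0,4]$, and zero near $0$. Require that

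- $\beta(r)=r-1$ on $[2,3]$ and $\beta(r)=7-r$ on $[5,6]$;
- $\beta\ge2$ on $[3,5]$, and $\beta\le1$ on $[0,2]\cup[6,8]$.

On the strip $2^{-n}\le x_1\le2^{1-n}$ put $z_0=\lambda_n^2\beta(x_1/\lambda_n)$. Each strip consists of whole periods, so $z_0\in W^{2,\infty}$.

*The lower bound.* Use the uniform mesh of squares of side $\ell_n$, cut along diagonals, and put $\bar u=\Pi(Q_hz_0)$. Let $\psi=(1-t)\chi(2^nx_1)\chi(1+x_2)$. This function is supported in the $n$th strip, and $\|\psi\|_X\le C4^n$. We compute $(u-\bar u,\psi)$ term by term.

The linear part of $\Pi$ contributes $(z_0-Q_hz_0,\psi)=O(4^n\ell_n^2)$. The terms $\Pi_m$ with $m<n$ contribute nothing, because $z_0\le4\lambda_n^2$ on the strip. Those with $m>n$ contribute $O(\varepsilon_{n+1})$.

The term $\Pi_n$ is active only where $x_1/\lambda_n\in[2,3]\cup[5,6]$ modulo $8$, which is a union of triangles. There $z_0/\varepsilon_n\equiv\pm x_1/\ell_n$ and $Q_hz_0/\varepsilon_n\equiv\pm\frac13$ modulo $1$. Hence, on the strip,

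$$
\Pi_n(z_0)=\varepsilon_n\,\chi(\beta(x_1/\lambda_n))\cos(2\pi x_1/\ell_n),\qquad
\Pi_n(Q_hz_0)=-\tfrac12\varepsilon_n\,\chi(Q_hz_0/\lambda_n^2).
$$

One integration by parts gives $|(\Pi_n(z_0),\psi)|\le C2^{-n}\varepsilon_n\ell_n/\lambda_n$. Next, $\chi(Q_hz_0/\lambda_n^2)=\chi(\beta(x_1/\lambda_n))+O(\ell_n/\lambda_n)$. The main term has positive mean, and its period $8\lambda_n$ is $o(2^{-n})$. So $-(\Pi_n(Q_hz_0),\psi)\ge c2^{-n}\varepsilon_n$ for large $n$. By (21), it follows that

$$
(u-\bar u,\psi)\ge c2^{-n}\varepsilon_n\qquad\text{for large }n .
$$

On the other hand, $\|u_h-\bar u\|\le\frac32\|p_h\|$ by (2). So (19) gives $(u-\bar u,\psi)\le C4^n(\|y_h\|+\ell_n^2)$. Using (21) again, $\|y_h\|\ge c8^{-n}\varepsilon_n$. Since $2^n\le C|\log\ell_n|$, the theorem follows. $\square$

We now apply the theorems to particular costs.

**Example 11 (kinks).** Let $j$ be $C^3$ with $j''>0$ on each of finitely many closed intervals covering $[a,b]$. This includes a quadratic cost plus any piecewise linear convex term. The density of $\mu$ is piecewise $C^1$ with compact support. Thus $E_h\le Ch^2$ for every solution.

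**Example 12 (powers).** For $j(r)=r^m$ on $[0,1]$ with $m>2$, we have $\omega_1(\delta)\asymp\delta^{1/(m-1)}$. The worst-case order for regular solutions is exactly $m/(m-1)$. If $z_0=0$, the solution is not regular, because a $C^1$ costate has the critical value $0$ on $\partial\Omega\times\{T\}$. Theorem 6 then gives the order $(2m-2)/(2m-3)$, which we do not claim to be sharp for this cost.

**Example 13 (a smooth strictly convex cost without superconvergence).** Let $Z\subset[0,1]$ be a binary Cantor set of positive measure containing $0$ and $1$. Let $j''$ vanish exactly on $Z$ and be a smooth bump of integral $a_n$ on each gap of generation $n$. If $a_n$ decreases fast enough, then $j\in C^\infty$ and $\sum_{m>n}2^ma_m\le a_n/8$. The cost $j$ is strictly convex.

The gaps produce an absolutely continuous part of $\mu$, whose modulus $\omega_2$ is $o(\delta)$. The remaining part has mass $|Z|$. It is carried by $2^n$ intervals of length at most $a_n/8$, at mutual distances at least $a_n$. For $\delta=a_n/4$ this gives $\omega_2(\delta)\ge|Z|\delta/2-o(\delta)$. By Theorem 9, the state error of the test problem is not $o(h)$ on some quasi-uniform family.

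**Example 14 (superconvergence with $j''=0$ almost everywhere).** There are nonconstant continuous nondecreasing singular functions whose second differences are $o(\delta)$ uniformly [13, 14]. Multiply the associated measure by a smooth compactly supported cutoff, so as to obtain a nonzero singular measure $\mu\ge0$. The cutoff changes the second differences only by $o(\delta)$, so $\omega_2(\delta)=o(\delta)$. The corresponding cost has $j''=0$ almost everywhere. Nevertheless, $E_h=o(h)$ for every regular solution.

## 6. Conclusion

For Lipschitz convex costs and regular solutions with quadratic growth, the smoothness of the distribution of $j'$ determines the worst-case $L^2$ order of the semidiscrete state on quasi-uniform meshes. Without regularity, order two persists, while each intermediate order $1+\sigma$ falls to $2/(2-\sigma)$ in the worst case. Particular solutions and meshes may converge faster.

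We have not treated time discretization or stronger norms. We also leave open whether $\omega_2(\delta)=o(\delta)$ implies $E_h=o(h)$ for solutions that are not regular.
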